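# Layered crossing minimization is inapproximable on three layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the approximability of crossing minimization in layered graph drawing, for every number of layers from three on. Unless P = NP, no polynomial time algorithm has ratio $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$, even on three layers and even for trees of maximum degree three. On two layers, trees are known to be solvable in polynomial time. The exponent is optimal: a randomized algorithm has ratio $O(n\sqrt{\log n})$ on any number of layers, where edges join consecutive layers and $n$ counts all vertices.

The lower bound limits a method that has succeeded for precedence constrained scheduling and other ordering problems, in which transitivity constraints are dropped and later restored. The same idea shows that proper interval completion, measured by the number of added edges, is NP-hard to approximate within $n^{1-\varepsilon}$.

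## 1 Introduction

We consider the problem of drawing a layered graph with as few crossings as possible. A *layered graph* is a simple graph $G=(V,E)$ with a given partition $V=V_1\cup\dots\cup V_h$ such that every edge joins two consecutive layers. We write $n=|V|$ and $m=|E|$. A *drawing* consists of a linear order on each layer. Two edges $ux$ and $vy$, with $u,v\in V_i$ and $x,y\in V_{i+1}$, *cross* if $u<v$ and $y<x$, or if $v<u$ and $x<y$. The smallest number of crossing pairs in a drawing is denoted by $\mathrm{cr}(G)$.

This is the central optimization step in the method of Sugiyama, Tagawa & Toda [26] for drawing hierarchies, on which programs such as dot [14] are based. Garey & Johnson [15] proved NP-hardness for two layers when parallel edges are allowed. Harrigan & Healy [16] proved it for trees on several layers.

For two layers there are many positive results. If the order of one layer is prescribed, the median rule of Eades & Wormald [11] has ratio 3, and Nagamochi [21] lowered the ratio to 1.47. For two free layers, Shahrokhi, Sýkora, Székely & Vrťo [24] gave an exact polynomial time algorithm for trees and polylogarithmic ratios for a large class of graphs.

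For more layers, a drawing without crossings can be found efficiently if one exists [18]. There are also exact methods based on integer programming [17] and parameterized algorithms [10, 12]. We know of no earlier result that rules out a polylogarithmic ratio. For the ordinary crossing number, Chuzhoy & Tan [7] obtained a subpolynomial ratio on graphs of bounded degree.

Scheduling theory suggests a route to such a ratio. Ambühl & Mastrolilli [3] studied the linear ordering formulation of $1|prec|\sum w_jC_j$. They showed that the transitivity constraints on pairwise unrelated jobs can be discarded, since any solution violating them can be repaired at no cost. With a result of Correa & Schulz [8], this makes the scheduling problem a vertex cover problem. Two other ordering problems have recently been reduced to problems with constraints on pairs. Minimum linear arrangement now has an $O(\sqrt{\log n})$-approximation through tournaments and Min UnCut [4], and Sheng, Bai & Xiao [25] reduced interval completion to odd cycle transversal.

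Layered drawing is a natural next candidate. Without transitivity, its linear ordering formulation is a Min UnCut problem, and this relaxation correctly decides whether $\mathrm{cr}(G)=0$ [22, 13, 6]. A repair procedure like that of [3] would therefore give ratio $O(\sqrt{\log n})$.

## 2 Results and Implications

We show that no algorithm comes close to this ratio, unless P = NP.

**Theorem 1.** *For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish between $\mathrm{cr}(G)\le n^{\varepsilon}$ and $\mathrm{cr}(G)\ge n^{1-\varepsilon}$, even if $G$ is a tree of maximum degree three on three layers. Under the Exponential Time Hypothesis, there is a constant $C$ such that no deterministic polynomial time algorithm has ratio $n/(\log n)^C$ on these trees.*

Since $\varepsilon$ is arbitrary, the first statement excludes every ratio $n^{1-\varepsilon}$ unless P = NP. It also excludes any guarantee of the form $(\mathrm{cr}(G)+1)^c\,n^{1-\varepsilon}$ with constant $c$. For trees, a third layer thus takes the problem from polynomial solvability to almost linear inapproximability. The theorem extends to every fixed $h\ge3$: attach a path that runs through the additional layers to a vertex of degree two in an outer layer.

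The exponent cannot be raised, however many layers there are.

**Theorem 2.** *There is a randomized polynomial time $O(n\sqrt{\log n})$-approximation algorithm for layered crossing minimization, with the number of layers part of the input.*

This algorithm is a short combination of known results. It solves the relaxation without transitivity and then repairs the solution by deleting edges. By Theorem 1, no efficient repair loses only a factor $n^{1-\varepsilon}$, unless NP $\subseteq$ BPP.

One might hope that the difficulty is confined to instances with few crossings. When degrees are unrestricted, it persists at every polynomial scale below $n^2$.

**Theorem 3.** *Fix a rational $0\le\gamma<1$ and $0<\varepsilon<(1-\gamma)/2$. For three-layer graphs with at most $2n$ edges, it is NP-hard to distinguish between $\mathrm{cr}(G)\le n^{2\gamma+\varepsilon}$ and $\mathrm{cr}(G)\ge n^{1+\gamma-\varepsilon}$.*

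Every drawing of such a graph has $O(n^2)$ crossings. Taking $\gamma$ close to 1 shows that, unless P = NP, one cannot even guarantee $n^{o(1)}\,\mathrm{cr}(G)+n^{2-\eta}$ crossings for a fixed $\eta>0$.

The idea of the proof also applies to *proper interval completion*, which asks for the fewest edges whose addition makes a graph a proper interval graph. Kaplan, Shamir & Tarjan [20] showed this problem to be fixed-parameter tractable.

**Theorem 4.** *For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish $n$-vertex graphs that can be made proper interval graphs by adding at most $n^{1+\varepsilon}$ edges from those that need at least $n^{2-\varepsilon}$ added edges.*

These results limit how far the method of [3] extends. They give no new bound for $1|prec|\sum w_jC_j$ itself.

The closest earlier reductions that we know of concern level planarity with prescribed partial orders on the layers, which is NP-hard on four layers [5]. Our instances have no prescribed orders. Using large subgraphs to make certain crossings too expensive is a standard device [15]. A link between bandwidth and proper interval supergraphs, with clique size as the objective, is due to Kaplan & Shamir [19].

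## 3 Preliminaries

For distinct vertices $u,v$ of one layer, let the variable $\delta_{uv}$ be 1 if $u<v$ and 0 otherwise. Let $\mathcal P$ be the set of pairs of edges $\{ux,vy\}$ with distinct $u,v\in V_i$ and distinct $x,y\in V_{i+1}$ for some $i$. The following program is an exact formulation of the problem (compare [17]). Its constraints range over distinct vertices of a common layer.

$$
\begin{aligned}
\text{[L-IP]}\qquad \min\ & \sum_{\{ux,vy\}\in\mathcal P}|\delta_{uv}-\delta_{xy}| && (1)\\
\text{s.t.}\ & \delta_{uv}+\delta_{vu}=1 && (2)\\
& \delta_{uv}+\delta_{vw}+\delta_{wu}\le 2 && (3)\\
& \delta_{uv}\in\{0,1\} && (4)
\end{aligned}
$$

Let [T-IP] be the relaxation without the transitivity Constraints (3). A solution to [T-IP] is a tournament on each layer.

The next theorem was stated by Randerath et al. [22]. Brückner, Rutter & Stumpf [6] showed that it is equivalent to a Hanani–Tutte theorem of Fulek, Pelsmajer, Schaefer & Štefankovič [13]. The drawing can be computed with the algorithm of Jünger & Leipert [18].

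**Theorem 5.** *[22, 13, 6, 18] If [T-IP] has a solution of value zero, then $\mathrm{cr}(G)=0$, and a drawing without crossings can be found in polynomial time.*

By (2), one Boolean variable per unordered pair suffices. Each term of (1) then asks two variables to be equal or to be different. Minimizing the number of violated requests is the Min UnCut problem.

**Theorem 6.** *[1] Min UnCut on $N$ variables has a randomized polynomial time $O(\sqrt{\log N})$-approximation algorithm.*

The *bandwidth* $\mathrm{bw}(T)$ of a graph $T$ on $r$ vertices is the least $\beta$ such that the vertices can be numbered $1,\dots,r$ with adjacent vertices differing by at most $\beta$. Dubey, Feige & Unger proved that it is hard to approximate within any constant, even on a subclass of trees.

**Theorem 7.** *[9] For every constant $c\geq 1$, given a tree $T$ and an integer $\beta$, it is NP-hard to distinguish between $\mathrm{bw}(T)\le\beta$ and $\mathrm{bw}(T)>c\beta$.*

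We use $c=11$. Throughout, $T$ has $r\ge2$ vertices and $1\le\beta\le r-1$.

## 4 Main Construction and Proof Overview

**Proof overview.** Think of the middle layer as a sequence of jobs timed by two clocks. Vertices of a set $A$ advance the first clock, and vertices of a set $B$ advance the second. A connection through the upper layer pays one crossing for each tick of the first clock between its ends. A connection through the lower layer pays in the same way for the second clock.

The repair argument of [3] relies on there being a single vector of processing times. With two clocks, a path can avoid both payments by passing above the vertices of $B$ and below the vertices of $A$. However, it must change sides whenever the sequence changes between $A$ and $B$. If such changes are forced to be frequent, a path with few changes of side cannot reach far. It then acts as a bandwidth constraint whose violation can be made arbitrarily expensive.

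**The construction.** We call the three layers *lower*, *middle* and *upper*. Joining two middle vertices $x,y$ by an *upper link* means creating a new upper vertex adjacent to exactly $x$ and $y$. We call $x$ and $y$ the *ends* of the link. *Lower links* are defined in the same way.

For an integer $W\ge1$, the graph $G(T,\beta,W)$ has the following parts.

* **Bodies.** For each vertex $u$ of $T$, create a sequence of middle vertices. It consists of a set $A_u$ of $W$ vertices, then one *port* for each edge of $T$ at $u$, and then a set $B_u$ of $W$ vertices. The last port is the *anchor* $x_u$. Consecutive vertices are joined by upper links up to $x_u$, and by lower links from $x_u$ on.
* **Tethers.** For each edge $uv$ of $T$, join its two ports by a chain of $2\beta+1$ links through $2\beta$ new middle vertices. The links are alternately upper and lower, and the first and last are upper.

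Let $A=\bigcup_u A_u$ and $B=\bigcup_u B_u$. Let $U_u$ consist of $A_u$ and the ports of $u$, and let $L_u=B_u\cup\{x_u\}$. A link is *internal* if both of its ends lie in one set $A_u$ or in one set $B_u$. All other links are *external*.

Bodies and tethers are paths, and they are joined according to $T$. Hence $G(T,\beta,W)$ is a tree. Its ports have degree three and its other vertices have degree at most two. It has $2rW+2(r-1)(\beta+1)$ middle vertices, and the number of links is one less. Exactly $2r(W-1)$ links are internal. Thus there are fewer than $2r^2$ external links, and

$$W\le n\le 8r^2W. \qquad (5)$$

For integers $1\le t\le M$, we obtain a second graph $G'(T,\beta,M,t)$ from $G(T,\beta,1)$. Replace each link by $t$ copies with the same ends. Attach $M$ upper leaves to each vertex of $A$ and $M$ lower leaves to each vertex of $B$. All upper and lower vertices have degree at most two, so this graph has at most $2n$ edges. Moreover,

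$$M\le n\le 8r^2M. \qquad (6)$$

The following lemma contains the analysis of both graphs. It is proved in Sections 5 and 6.

**Lemma 8.** *Let $G=G(T,\beta,W)$ and $G'=G'(T,\beta,M,t)$.*

*(a) If $\mathrm{bw}(T)\le\beta$, then $\mathrm{cr}(G)\le 8r^4$ and $\mathrm{cr}(G')\le 8r^4t^2$.*

*(b) If $\mathrm{bw}(T)>11\beta$, then $\mathrm{cr}(G)\ge W/3$ and $\mathrm{cr}(G')\ge tM$.*

*Proof of Theorem 1.* Take an instance $(T,\beta)$ from Theorem 7 and set $W=(64r^4)^{\lceil1/\varepsilon\rceil}$. The graph $G=G(T,\beta,W)$ can be built in polynomial time, and (5) gives $n^\varepsilon\ge64r^4$. If $\mathrm{bw}(T)\le\beta$, then $\mathrm{cr}(G)\le8r^4\le n^\varepsilon$. If $\mathrm{bw}(T)>11\beta$, then

$$\mathrm{cr}(G)\ge \frac W3\ge\frac{n}{24r^2}\ge n^{1-\varepsilon}.$$

For the second statement, start from a 3-SAT formula with $s$ variables. Theorem 7 turns it into an instance $(T,\beta)$ with $r\le s^{d}$, for a constant $d$. Now set $W=2^{\lceil\sqrt s\rceil}$. Then $n=2^{O(\sqrt s)}$ and $r\le(\log_2 n)^{2d}$. The two bounds of Lemma 8 differ by the factor

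$$\frac{W}{24r^4}\ge\frac{n}{192r^6},$$

which exceeds $n/(\log_2 n)^{12d+1}$ for large $s$. A polynomial time algorithm with that ratio would decide the formula in time $2^{O(\sqrt s)}$, contrary to the Exponential Time Hypothesis. □

*Proof of Theorem 3.* Set $M=(64r^4)^{\lceil1/\varepsilon\rceil}$ and $t=\lceil M^\gamma\rceil$, and build $G'=G'(T,\beta,M,t)$. We have $t\le M$ and $t\le 2M^\gamma$, and (6) gives $n^\varepsilon\ge64r^4$. If $\mathrm{bw}(T)\le\beta$, then

$$\mathrm{cr}(G')\le32r^4M^{2\gamma}\le n^{2\gamma+\varepsilon}.$$

If $\mathrm{bw}(T)>11\beta$, then

$$\mathrm{cr}(G')\ge M^{1+\gamma}\ge\frac{n^{1+\gamma}}{64r^4}\ge n^{1+\gamma-\varepsilon}. \qquad\square$$

## 5 Two Lemmas on Spans

Fix an order of the middle layer of $G(T,\beta,W)$. The *span* of a set $S$ of middle vertices consists of all middle vertices from the leftmost to the rightmost element of $S$, inclusive. We call $S$ *upper-connected* if the upper links with both ends in $S$ connect it. *Lower-connected* sets are defined in the same way. In particular, $U_u$ is upper-connected and $L_u$ is lower-connected.

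For an integer $K\ge0$, the order is *$K$-clean* if the following two conditions hold.

* The span of every upper-connected set $S$ contains at most $K$ vertices of $A\setminus S$.
* The span of every lower-connected set $S$ contains at most $K$ vertices of $B\setminus S$.

The graph $G'(T,\beta,M,t)$ has the same middle layer as $G(T,\beta,1)$, so these notions apply to it with $W=1$.

**Lemma 9.** *In a drawing of $G(T,\beta,W)$ with $K$ crossings, the middle order is $K$-clean. In a drawing of $G'(T,\beta,M,t)$ with fewer than $tM$ crossings, the middle order is $0$-clean.*

*Proof.* Let $S$ be upper-connected and let $z\in A\setminus S$ lie in its span. Then $S$ has vertices on both sides of $z$. Hence some upper link has ends $x,y\in S$ with $x<z<y$. Let $q$ be the upper vertex of this link, and let $q'$ be an upper neighbor of $z$. Such a neighbor exists because $z\in A$, and $q'\ne q$ because $q$ is adjacent only to $x$ and $y$.

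If $q'<q$, then $zq'$ crosses $xq$. If $q'>q$, then $zq'$ crosses $yq$. In either case, one of the two edges has its middle end in $S$ and the other has middle end $z$. Different vertices $z$ therefore give different crossings. So in a drawing with $K$ crossings there are at most $K$ such vertices.

In $G'$ there are $t$ choices for $q$ and at least $M$ choices for $q'$, and different choices give different crossings. A single vertex $z$ would thus cause at least $tM$ crossings.

The argument for lower-connected sets is the same, with $B$ in place of $A$. □

A span may contain many vertices even in a clean order. The next lemma shows that it contains very few anchors.

**Lemma 10.** *Suppose that the order is $K$-clean and $W>3K$. Let $S$ be upper-connected or lower-connected. Then there are at most two vertices $v$ of $T$ such that $S$ is disjoint from $A_v\cup B_v$ and $x_v$ lies in the span of $S$.*

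*Proof.* Let $S$ be upper-connected, with span $I$, and let $v$ be as in the statement. At most $K$ vertices of $A_v$ lie in $I$. At least $W-K>2K$ of them lie outside $I$, so more than $K$ lie on one side of $I$.

Suppose that there are three such vertices of $T$. Two of them, $v$ and $w$, have more than $K$ vertices on the same side, say the left. Name them so that the leftmost vertex of $A_v\cup A_w$ belongs to $A_v$. The set $U_v$ contains this vertex, and it also contains $x_v\in I$. Its span therefore includes every vertex of $A_w$ to the left of $I$. These are more than $K$ vertices of $A\setminus U_v$. Since $U_v$ is upper-connected, this contradicts cleanness.

If $S$ is lower-connected, repeat the argument with $B_v$, $B_w$ and $L_v$. The set $L_v$ also contains $x_v$. □

## 6 Proof of Lemma 8

*Proof of Lemma 8(a).* Identify the vertices of $T$ with $1,\dots,r$ so that $|u-v|\le\beta$ for every edge $uv$. Arrange the middle layer in consecutive blocks

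$$A_1,\ Y_1,\ B_1,\ Z_1,\ A_2,\ Y_2,\ B_2,\ Z_2,\ \dots,\ A_r,\ Y_r,\ B_r.$$

Each $A_u$ and each $B_u$ is ordered as in the body of $u$. The ports of $u$ go into $Y_u$. The order within the blocks $Y_u$ and $Z_u$ is arbitrary.

Consider an edge $uv$ with $d=v-u>0$. Let $y_0,\dots,y_{2\beta+1}$ be the middle vertices of its tether, from the port of $u$ to the port of $v$. Place them as follows:

$$
y_{2i}\in Y_{u+i}\quad(0\le i\le d),\qquad
y_{2i+1}\in Z_{u+i}\quad(0\le i<d),\qquad
y_j\in Y_v\quad(j>2d).
$$

This is possible because $d\le\beta$. For $i<d$, the link $y_{2i}y_{2i+1}$ is upper, and the only block between the blocks of its ends is $B_{u+i}$. The link $y_{2i+1}y_{2i+2}$ is lower, and the only block between the blocks of its ends is $A_{u+i+1}$. The remaining links of the tether stay within $Y_v$. A link in the body of $u$ can have only vertices of $Y_u$ strictly between its ends. We have established the following property.

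> (∗) No upper link has a vertex of $A$ strictly between its ends, and no lower link has a vertex of $B$ strictly between its ends.

Give the middle vertices the coordinates $1,2,3,\dots$ in order. Give the upper or lower vertex of each link the average coordinate of its ends. In $G'$, give each attached leaf the coordinate of its neighbor. Order both outer layers by coordinate, breaking ties arbitrarily. Two links on the same side can then cross only if the open intervals between their ends intersect.

In $G$, the two ends of an internal link have consecutive coordinates. No other link has the same two ends. So any other link whose open interval meets that of the internal link has one of these ends strictly inside. By (∗), such a link is on the opposite side. Hence internal links are not crossed. The external links have fewer than $4r^2$ edges in total, so there are at most $8r^4$ crossings.

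In $G'$, the edges of the attached leaves do not cross each other. A leaf edge at $z$ can cross a link on its side only if $z$ is strictly between the ends of that link, which (∗) excludes. The links have fewer than $4r^2t$ edges in total, so there are at most $8r^4t^2$ crossings. □

*Proof of Lemma 8(b).* Suppose that $\mathrm{cr}(G)<W/3$ or that $\mathrm{cr}(G')<tM$. Lemma 9 gives a $K$-clean order with $W>3K$, where in the second case we take $W=1$ and $K=0$. Number the vertices of $T$ in the order of their anchors. We show that this numbering has bandwidth at most $11\beta$.

Let $uv$ be an edge of $T$. Consider the following $2\beta+3$ sets: first $U_u$, then the pairs of ends of the $2\beta+1$ links along the tether of $uv$, and finally $U_v$. Each set is upper-connected or lower-connected. Consecutive sets share a vertex, so the union of their spans is an interval of the middle order. This interval contains $x_u$ and $x_v$.

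Let $x_w$ be an anchor strictly between $x_u$ and $x_v$. It lies in the span of one of the $2\beta+3$ sets. Since $w\notin\{u,v\}$, all these sets are disjoint from $A_w\cup B_w$. By Lemma 10, there are at most $2(2\beta+3)$ such anchors. The numbers of $u$ and $v$ therefore differ by at most $4\beta+7\le11\beta$. This contradicts $\mathrm{bw}(T)>11\beta$. □

## 7 An Algorithm with Matching Exponent

In this section we turn a solution to [T-IP] into a drawing while losing a factor of at most $m$.

**Algorithm** `DeleteAndRedraw`

1. Compute an approximate solution $\delta$ to [T-IP] by Theorem 6.
2. From every pair $\{ux,vy\}\in\mathcal P$ with $\delta_{uv}\ne\delta_{xy}$, choose one edge. Let $F$ be the set of chosen edges.
3. Compute a drawing of $(V,E\setminus F)$ without crossings, and return the same vertex orders for $G$.

*Proof of Theorem 2.* The program [T-IP] has at most $n^2$ variables, and its optimum is at most $\mathrm{cr}(G)$. With high probability, Step 1 therefore gives

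$$|F|=O(\sqrt{\log n})\cdot\mathrm{cr}(G).$$

For the graph $(V,E\setminus F)$, the solution $\delta$ has value zero. So Step 3 can be carried out in polynomial time by Theorem 5. Every crossing in the returned drawing involves an edge of $F$, so there are at most $m|F|$ crossings. This proves the claim when $m\le4n$.

If $m>4n$, the crossing lemma [2] states that every drawing of $G$ in the plane has $\Omega(m^3/n^2)$ crossings. A layered drawing can be realized with straight segments, so $\mathrm{cr}(G)=\Omega(m^3/n^2)$. Every layered drawing has at most $m^2/2$ crossings. Its ratio is therefore $O(n^2/m)=O(n)$. □

## 8 Proper Interval Completion

By a theorem of Roberts [23], a graph is a proper interval graph if and only if its vertices can be placed on the real line so that two vertices are adjacent exactly when their distance is at most 1. Here a path of bounded length has bounded reach, so ordinary paths can serve as tethers.

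*Proof of Theorem 4.* Take $(T,\beta)$ from Theorem 7 and set $M=(64r^4)^{\lceil1/\varepsilon\rceil}$. Replace each vertex $u$ of $T$ by a clique $Q_u$ of size $M$. For each edge $uv$, add a path on $2\beta-1$ new vertices. Join its first vertex to all of $Q_u$ and its last vertex to all of $Q_v$. There are fewer than $2r^2$ path vertices, so $M\le n\le3r^2M$ and $n^\varepsilon\ge64r^4$.

Suppose that $\mathrm{bw}(T)\le\beta$, and number the vertices of $T$ accordingly. Place all of $Q_u$ at the point $2u$, and space the path of $uv$ evenly between $2u$ and $2v$. Every edge then has length at most 1, so the placement defines a proper interval supergraph. Different cliques remain nonadjacent, and hence every added edge contains a path vertex. At most $2r^2n\le n^{1+\varepsilon}$ edges are added.

Conversely, consider a proper interval supergraph with fewer than $M^2$ added edges. Choose one vertex from each clique, uniformly and independently. An added edge between two different cliques has both ends chosen with probability $1/M^2$. So some choice consists of pairwise nonadjacent vertices.

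In a placement of the supergraph, these representatives are more than 1 apart. For every edge $uv$ of $T$, the representatives of $u$ and $v$ are joined by a path with $2\beta$ edges, so they are at most $2\beta$ apart. Numbering $T$ in the order of the representatives gives $\mathrm{bw}(T)\le2\beta$. Thus, if $\mathrm{bw}(T)>11\beta$, the number of added edges is at least

$$M^2\ge\frac{n^2}{9r^4}\ge n^{2-\varepsilon}. \qquad\square$$

## 9 Open Problems

Theorem 3 shows that, on sparse three-layer graphs, one cannot efficiently guarantee polynomially fewer than $m\sqrt{\mathrm{cr}(G)}$ crossings unless P = NP. Theorem 2 matches this bound when $\mathrm{cr}(G)$ is very small, and an arbitrary drawing matches it when $\mathrm{cr}(G)$ is close to $m^2$. We do not know whether it can be attained, up to polylogarithmic factors, in between. It would also be interesting to find a matching upper bound for Theorem 4.
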